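# A Short Proof of Superlinear Convergence for Two–Step Steffensen–Type Methods for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Hilout's local convergence theorem for two–step Steffensen–type methods for generalized equations $0\in f(x)+G(x)$ in Banach spaces. We assume that the divided differences of $f$ are Hölder continuous with exponent $p\in(0,1]$, that $(f+G)^{-1}$ is Aubin continuous at a solution, and that the two node functions are contractions fixing that solution. One iteration, controlled by a geometric series, then solves both steps of the method. It yields iterates converging with order at least $1+2p$, instead of $1+p$, and it does not use one of the original hypotheses. An example shows that the original statement is false for $p=0$.

**AMS Subject Classification:** 47H04, 65K10

**Key Words:** generalized equation, Steffensen's method, divided difference, Aubin continuity, order of convergence

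## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $f:X\to Y$ be continuous, and let $G:X\rightrightarrows Y$ have closed graph. The generalized equation

$$0\in f(x)+G(x),\tag{1}$$

studied by Robinson [10], includes nonlinear equations, complementarity problems and variational inequalities. Dontchev [4] analysed Newton's method for (1) under Aubin continuity, and Hilout and Piétrus [9] treated a secant–type method.

To approximate a solution $x^*$ of (1) without derivatives, Hilout [8] introduced the method

$$\begin{cases}
A_k=[g_1(x_k),g_2(x_k);f],\\
0\in f(x_k)+A_k(y_k-x_k)+G(y_k),\\
0\in f(y_k)+A_k(x_{k+1}-y_k)+G(x_{k+1}),
\end{cases}\qquad k=0,1,2,\dots\tag{2}$$

Here $[\cdot,\cdot;f]$ is a divided difference, and $g_1,g_2$ are given functions defined near $x^*$. For $G\equiv\{0\}$ this is the method of Amat and Busquier [1].

Theorem 6 of [8] asserts that, under assumptions $(\mathcal H0)$–$(\mathcal H3)$ recalled below, (2) has a sequence of iterates with

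$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1+p}\tag{3}$$

whenever $C$ exceeds an explicit threshold and $x_0$ is close enough to $x^*$. Its proof first transfers Aubin continuity from $(f+G)^{-1}$ to $(f(x^*)+G)^{-1}$ by a lemma from [9]. It then checks the hypotheses of the Dontchev–Hager fixed point theorem [5] for each of the two steps. Argyros and Hilout [2] later announced finer error bounds and a larger convergence radius under related Hölder–type conditions. (We rely on the abstract of [2] for this description.)

In this paper we prove (3) for every $C>0$, assuming $(\mathcal H0)$–$(\mathcal H2)$ with $0<p\le1$. Two observations shorten the argument.

- The two inclusions in (2) are the same problem with different base points. Near $x^*$ this problem is a small perturbation of (1), so we can work with $f+G$ directly. No transfer lemma and no fixed point theorem is invoked.
- Each step multiplies the error by $O(\|x_k-x^*\|^p)$. Two steps gain one more such factor than (3) requires, and this factor absorbs every constant. Crude estimates therefore suffice.

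The underlying ideas are classical. The iteration that we use is that of Lyusternik and Graves (see [7] and [6, Chapter 5]), which also lies behind [5]. The gain in order from reusing a linear operator is well known for equations [12, 1]. For smooth generalized equations, Roubal and Valdman [11] feed the first-step error into the second step of a Halley–type method, using a perturbation theorem for metric regularity. Our contribution is to reduce the theorem of [8] to one direct estimate.

Section 2 contains the definitions and assumptions. Section 3 contains the theorem, its proof and two examples.

## 2. Preliminaries

We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\mathcal L(X,Y)$ for the space of bounded linear operators. The excess of a set $S$ over a set $T$ is $e(S,T)=\sup_{x\in S}\operatorname{dist}(x,T)$. We put $F=f+G$ and fix a solution $x^*$ of (1), so that $0\in F(x^*)$.

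**Definition 1.** (see [3]) The map $F^{-1}$ is $M$–pseudo–Lipschitz, or Aubin continuous, around $(0,x^*)$ if there are $a,b>0$ such that

$$e\big(F^{-1}(w)\cap B_a(x^*),\,F^{-1}(w')\big)\le M\|w-w'\|\qquad\text{for all } w,w'\in B_b(0).$$

With $\mu=M+1$, the definition gives the following property.

> **(A)** If $w,w'\in B_b(0)$, $z\in B_a(x^*)$ and $w\in F(z)$, then there is $z'$ with $w'\in F(z')$ and $\|z'-z\|\le\mu\|w'-w\|$.

Indeed, for $w'\ne w$ we have $\operatorname{dist}(z,F^{-1}(w'))<\mu\|w'-w\|$, and for $w'=w$ we take $z'=z$.

**Definition 2.** A first order divided difference of $f$ on an open set $V$ is a family of operators $[x,y;f]\in\mathcal L(X,Y)$, for $x,y\in V$, such that

$$[x,y;f](y-x)=f(y)-f(x),$$

with $[x,x;f]=\nabla f(x)$ wherever the Fréchet derivative exists. It is $(\nu,p)$–Hölder continuous if

$$\|[x,y;f]-[u,v;f]\|\le\nu\big(\|x-u\|^p+\|y-v\|^p\big)\qquad\text{for all }x,y,u,v\in V.$$

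If $p>0$ and the operators are given only for $x\ne y$, they extend by uniform continuity to $x=y$, with the same inequality. Thus (2) also makes sense when $g_1(x_k)=g_2(x_k)$.

The assumptions of [8] are the following, where $V$ is an open neighborhood of $x^*$.

$(\mathcal H0)$ For $i=1,2$, the map $g_i:V\to V$ fixes $x^*$ and has a Lipschitz constant $\alpha_i<1$.

$(\mathcal H1)$ $f$ has a $(\nu,p)$–Hölder continuous divided difference on $V$.

$(\mathcal H2)$ $F^{-1}$ is $M$–pseudo–Lipschitz around $(0,x^*)$.

$(\mathcal H3)$ $\|[x,y;f]\|\le\kappa$ on $V\times V$, and $M\kappa<1$.

We take $0<p\le1$. The definition of Hölder continuity in [8] formally allows $p=0$, but the radius chosen in the proof there, formula (10), involves $C^{-1/p}$ and so requires $p>0$. The second example below shows that the statement is false for $p=0$.

## 3. Convergence Analysis

Set $K=8\mu\nu=8(M+1)\nu$.

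**Theorem 3.** *Assume $(\mathcal H0)$–$(\mathcal H2)$ with $0<p\le1$. For every $C>0$ there is $\delta>0$ such that, for every $x_0\in B_\delta(x^*)$, there are sequences $(x_k)$ and $(y_k)$ in $B_\delta(x^*)$ which satisfy (2), converge to $x^*$, and obey*

$$\|x_{k+1}-x^*\|\le K^2\|x_k-x^*\|^{1+2p}\le C\|x_k-x^*\|^{1+p}\qquad(k\ge0).\tag{4}$$

Theorem 6 of [8] is the case in which $(\mathcal H3)$ also holds and $C>M\nu\big((1+\alpha_1)^p+\alpha_2^p\big)/(1-M\kappa)$.

Given $C$, choose $\delta>0$ so small that

$$B_\delta(x^*)\subset V,\qquad \delta\le\min\{a,b\},\qquad K\delta^p\le\tfrac12,\qquad K^2\delta^p\le C.\tag{5}$$

One proposition handles both steps of (2).

**Proposition 4.** *Under the assumptions of Theorem 3, let $x\in B_\delta(x^*)$, $t=\|x-x^*\|$ and $A=[g_1(x),g_2(x);f]$. For every $u\in B_t(x^*)$ there is $z\in X$ such that*

$$0\in f(u)+A(z-u)+G(z)\qquad\text{and}\qquad\|z-x^*\|\le Kt^p\|u-x^*\|.\tag{6}$$

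*Proof of Proposition 4.* Put $B=B_t(x^*)$, $d=\|u-x^*\|$, $q=Kt^p/2\le\frac14$, and

$$h(v)=f(v)-f(u)-A(v-u).$$

The inclusion in (6) says exactly that $h(z)\in F(z)$.

By $(\mathcal H0)$, the points $g_1(x)$ and $g_2(x)$ lie in $B$, which has diameter at most $2t$. So for $v,v'\in B$, assumption $(\mathcal H1)$ gives

$$\|h(v')-h(v)\|=\big\|([v,v';f]-A)(v'-v)\big\|\le2\nu(2t)^p\|v'-v\|\le\frac q\mu\|v'-v\|.\tag{7}$$

Since $h(u)=0$, it follows that $\|h(v)\|\le2qt/\mu\le b$ on $B$.

Starting from $z_{-1}=u$ and $z_0=x^*$, we construct points $z_n\in B$ with

$$h(z_{n-1})\in F(z_n),\qquad\|z_n-z_{n-1}\|\le q^nd\qquad(n\ge0).\tag{8}$$

For $n=0$ this holds because $h(u)=0\in F(x^*)$. Suppose that it holds up to $n$. Apply (A) at the point $z_n$, with $w=h(z_{n-1})$ and $w'=h(z_n)$. We obtain $z_{n+1}$ with $h(z_n)\in F(z_{n+1})$ and, by (7),

$$\|z_{n+1}-z_n\|\le\mu\|h(z_n)-h(z_{n-1})\|\le q^{n+1}d.$$

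This point lies in $B$, since

$$\|z_{n+1}-x^*\|\le(q+\dots+q^{n+1})\,d\le2qd\le t.$$

By (8), the sequence $(z_n)$ is Cauchy, and its limit $z$ satisfies $\|z-x^*\|\le2qd=Kt^pd$. As $f$ and $h$ are continuous and $G$ has closed graph, we may pass to the limit in $h(z_{n-1})-f(z_n)\in G(z_n)$. This gives $h(z)\in F(z)$. □

*Proof of Theorem 3.* Suppose that $x_k\in B_\delta(x^*)$ has been found, and put $t=\|x_k-x^*\|$. Proposition 4 with $x=u=x_k$ gives $y_k$ satisfying the first inclusion in (2), with

$$\|y_k-x^*\|\le Kt^{1+p}\le t.$$

We may therefore apply it again, with $x=x_k$ and $u=y_k$. This gives $x_{k+1}$ satisfying the second inclusion, with

$$\|x_{k+1}-x^*\|\le Kt^p\|y_k-x^*\|\le K^2t^{1+2p}.$$

By (5), the last quantity is at most $Ct^{1+p}$, which proves (4). It is also at most $t/4$, so the construction continues in $B_\delta(x^*)$ and both sequences converge to $x^*$. □

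**Remark 5.** Dropping $(\mathcal H3)$ admits ordinary equations, which that assumption excludes. Indeed, suppose that $G\equiv\{0\}$, $Y\ne\{0\}$, and $\|[x,y;f]\|\le\kappa$ on $V\times V$. For $M'>M$ and small $w\neq0$, assumption $(\mathcal H2)$ gives $z\in V$ with $f(z)=w$ and $\|z-x^*\|\le M'\|w\|$. Then $\|w\|=\|f(z)-f(x^*)\|\le\kappa M'\|w\|$, and hence $M\kappa\ge1$.

**Illustrative Examples.** These are not needed for the proof. In both, $X=Y=V=\mathbb R$ and $x^*=0$.

*(a) The exponent $1+2p$ in (4) cannot be increased.* Take $0<p\le1$ and

$$f(x)=x+|x|^{1+p},\qquad G\equiv\{0\},\qquad g_1(x)=0,\qquad g_2(x)=x/2.$$

Since $f'$ is $p$–Hölder continuous and $f'(0)=1$, assumptions $(\mathcal H0)$–$(\mathcal H2)$ hold. For $x_0=t>0$, the method gives

$$A_0=1+(t/2)^p,\qquad y_0=-\frac{(1-2^{-p})\,t^{1+p}}{A_0},\qquad x_1=\frac{(t/2)^p\,y_0-|y_0|^{1+p}}{A_0}.$$

Because $(1+p)^2>1+2p$, we get $x_1/t^{1+2p}\to-2^{-p}(1-2^{-p})\ne0$ as $t\downarrow0$.

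*(b) For $p=0$ the iterates need not exist, even under $(\mathcal H0)$–$(\mathcal H3)$.* Let $S=\{2^{-n}:n\ge0\}$ and

$$f(x)=\tfrac12\min\{x,\operatorname{dist}(x,S)\},\qquad G(x)=\{x-f(x)\},\qquad g_1(x)=\tfrac38x,\qquad g_2(x)=\tfrac12x.$$

Use the ordinary difference quotients, with $[x,x;f]=f'(x)$ where the derivative exists and $[x,x;f]=0$ elsewhere. The function $f$ is $\frac12$–Lipschitz and $f+G$ is the identity. Thus $(\mathcal H0)$–$(\mathcal H3)$ hold with $p=0$, $\nu=1$, $M=1$ and $\kappa=\frac12$.

Let $x_0=2^{-n}$. Then $f(x_0)=0$, and $f$ has slope $-\frac12$ on $[\frac38x_0,\frac12x_0]$, so $A_0=-\frac12$. The first inclusion in (2) becomes

$$f(y_0)=\tfrac12y_0+\tfrac12x_0.$$

This has no solution, since $f(y)\le y/2$ for all $y$. The method therefore breaks down at starting points arbitrarily close to $x^*$.

## References

[1] S. Amat, S. Busquier, Convergence and numerical analysis of a family of two-step Steffensen's methods, *Comput. Math. Appl.*, **49** (2005), 13-22.

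[2] I.K. Argyros, S. Hilout, On the local convergence of a two-step Steffensen-type method for solving generalized equations, *Proyecciones*, **27** (2008), 319-330.

[3] J.P. Aubin, Lipschitz behavior of solutions to convex minimization problems, *Math. Oper. Res.*, **9** (1984), 87-111.

[4] A.L. Dontchev, Uniform convergence of the Newton method for Aubin continuous maps, *Serdica Math. J.*, **22** (1996), 385-398.

[5] A.L. Dontchev, W.W. Hager, An inverse mapping theorem for set-valued maps, *Proc. Amer. Math. Soc.*, **121** (1994), 481-489.

[6] A.L. Dontchev, R.T. Rockafellar, *Implicit Functions and Solution Mappings*, Second Edition, Springer, New York (2014).

[7] L.M. Graves, Some mapping theorems, *Duke Math. J.*, **17** (1950), 111-114.

[8] S. Hilout, Superlinear convergence of a family of two-step Steffensen-type methods for generalized equations, *Int. J. Pure Appl. Math.*, **40** (2007), 1-10.

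[9] S. Hilout, A. Piétrus, A semilocal convergence of a secant-type method for solving generalized equations, *Positivity*, **10** (2006).

[10] S.M. Robinson, Generalized equations and their solutions, Part I: Basic theory, *Math. Programming Study*, **10** (1979), 128-141.

[11] T. Roubal, J. Valdman, On Josephy-Halley method for generalized equations, arXiv:2504.17649 (2025).

[12] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs (1964).
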